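\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bg}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\Rc}{R_{\mathrm{crit}}}
\newcommand{\RLP}{R_{\mathrm{LP}}}
\newcommand{\Rex}{R_{\mathrm{ex}}}
\title{The reliability function of the very noisy qubit erasure channel far below the critical rate}
\author{Claude}
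\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal error exponent for sending classical messages through the qubit erasure channel, without feedback or shared entanglement, when the codewords may be entangled across all channel uses. This exponent is known to equal the random-coding exponent between the critical rate and capacity. For erasure probability $p\geq9/10$, we prove that the equality holds at every subcapacity rate above an explicit threshold $\RLP$. As $q=1-p$ tends to zero, $\RLP\sim\frac38q^2\ln(1/q)$ nats, whereas the critical rate and the capacity are of order $q$. The fraction of subcapacity rates left undetermined therefore tends to zero instead of one half. The threshold is optimal up to a logarithmic factor, because expurgated classical codes beat random coding below a rate asymptotic to $q^2/8$. For every $0<p<1$, we also obtain the exact exponent on a shorter explicit interval below the critical rate, and we show that classical feedback strictly increases the exponent at every positive rate below the critical rate. The proofs combine a linear-programming bound on the overlaps of marginals, a hypercontractive inequality for operators indexed by erasure patterns, and a blockwise replacement of erasures by weak measurements.
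\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}
The qubit erasure channel delivers each input qubit with probability $q=1-p$ and otherwise announces its loss. Its classical capacity is $C=q\ln2$ nats per use, and computational-basis codewords achieve it~\cite{BDS97}. The reliability function is a finer measure of performance: it is the best exponential rate at which the decoding error can decay at a given communication rate $R<C$.

Wilde recently determined this function in the presence of classical feedback~\cite{Wil26}. He showed that feedback is unnecessary above a critical rate $\Rc$, which is more than half the capacity. Below $\Rc$, his achievable exponent and his converse differ, and by a factor approaching two at low rates when $p$ is close to one. He also showed that quantum codewords beat all classical codes at blocklength four. He left open whether the low-rate bounds can be improved and whether nonorthogonal or entangled codewords increase the exponent. His bounds also do not decide whether feedback increases it.

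We show that, when erasures are frequent, the achievable exponent cannot be improved over most of this range by any quantum code.

\subsection{Summary of results}
Set
\begin{equation}
 t\coloneqq\frac{1-p}{1+p},\qquad E_0\coloneqq\ln(1+t),\qquad \Rc\coloneqq t\ln2.
 \label{eq:parameters}
\end{equation}
For $R\leq\Rc$, random classical codes achieve the exponent $E_0-R$. Define
\begin{equation}
 \xi(t)\coloneqq\frac3{16}\left(\sqrt{1+3t}-\sqrt{1-t}\right)^2,
 \qquad
 \RLP(t)\coloneqq\xi(t)\ln\frac{e}{3\xi(t)}+6\xi(t)^2.
 \label{eq:RLP}
\end{equation}
Let $E^{\nf}(R)$ be the reliability function without feedback or shared entanglement, optimized over entangled codewords and collective measurements. Theorem~\ref{thm:main}, our main result, states that
\begin{equation}
 E^{\nf}(R)=E_0-R
 \qquad\text{if }p\geq\tfrac9{10}\text{ and }\RLP(t)<R\leq\Rc.
 \label{eq:intro-main}
\end{equation}
As $q\to0$, we have $\Rc/C\to1/2$ and $\RLP\sim\frac38q^2\ln(1/q)$. The formula is false below a rate $\Rex\sim q^2/8$, so its range is determined up to a logarithmic factor. Removing that factor would improve the order of the linear-programming bound for binary codes of relative distance near one half (Remark~\ref{rem:sharp}). Table~\ref{tab:rates} compares the three rates.

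\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$p$ & $\Rc/C$ & $\RLP/C$ & $\Rex/C$\\
\midrule
$0.9$ & $0.526$ & $0.175$ & $0.020$\\
$0.99$ & $0.503$ & $0.029$ & $0.0018$\\
$0.999$ & $0.500$ & $0.0042$ & $0.00018$\\
\bottomrule
\end{tabular}
\caption{The random-coding exponent is exact above $\Rc$ by~\cite{Wil26} and above $\RLP$ by Theorem~\ref{thm:main}. It is not exact below $\Rex$. Entries are rounded.}
\label{tab:rates}
\end{table}

For every $p\in(0,1)$, the same theorem gives $E^{\nf}(R)=E_0-R$ for $R_1(t)<R\leq\Rc$, where
\begin{equation}
 R_1(t)\coloneqq t\ln2-(\ln2-0.52)\min\{t,(1-t)/9\}.
 \label{eq:R1}
\end{equation}
Corollary~\ref{cor:feedback} deduces that, at a positive subcapacity rate, feedback increases the error exponent if and only if $R<\Rc$.

The proof of \eqref{eq:intro-main} treats two ranges of rates. In the lower range, a linear-programming argument shows that the marginals of every code have a total pairwise overlap at least as large, on the exponential scale, as that of a random code. A large overlap need not mean a large error, since it may come from rare events in which many messages are confused at once. We control those events by hypercontractivity. In the upper range, we cap their contribution instead. We then replace the erasures, one small block at a time, by weak measurements that preserve pairwise overlaps but convey less information.

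\subsection{Relation to prior work}
The closest results are~\cite[Corollary~8.6 and Proposition~8.7]{Wil26}. Their achievability part uses Gallager's methods~\cite{Gal65}, and we take it over unchanged; our contribution is the converse. Mao and Fang studied the transmission of quantum information over erasure channels and determined its reliability function at and above the corresponding critical rate~\cite{MF26}.

Exactness below the critical rate is a known phenomenon for classical channels. Building on Litsyn's bounds on distance distributions~\cite{Lit99}, Barg and McGregor exhibited it for binary symmetric and Gaussian channels~\cite{BM05}, and Burnashev enlarged the known region~\cite{Bur15}. Classical converses of this kind select subcodes, and the straight-line bound~\cite{SGB67} conditions on part of the output. Neither step carries over directly to entangled codewords. A troublesome component can occur with small amplitude in every codeword, and measuring part of the output can disturb the decoding. Our proofs use neither step.

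Several ingredients have classical or quantum precedents. The polynomial in Section~\ref{sec:lp} is that of McEliece, Rodemich, Rumsey, and Welch~\cite{MRRW77}, in the spectral form of~\cite{BN06}, and estimating Krawtchouk polynomials by successive ratios follows~\cite{MRRW77,KL95}. Linear programming with Pauli weights comes from quantum coding theory~\cite{SL97,AL99}. Lemma~\ref{lem:hyper} combines qubit hypercontractivity~\cite{MO10}, Harris's inequality~\cite{Har60}, and a scalar inequality for decreasing functions in the spirit of~\cite{NPY20}. A different hypercontractive inequality for the quantum erasure channel appears in~\cite{BDOY23}. Section~\ref{sec:weak} adapts the Elias--Bassalygo idea of crowding codewords around a noisy observation~\cite{Bas65}. Its comparison of noise with erasures is modeled on Samorodnitsky's inequality~\cite{Sam20}, and its use of a Hessian as the intermediate quantity follows~\cite{GR22}. It relies on a theorem of Hein\"avaara~\cite{Hei25}.

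\subsection{Organization of the paper}
Section~\ref{sec:model} fixes notation and relates decoding errors to Gram matrices. Sections~\ref{sec:lp} and~\ref{sec:overlap} treat the lower range of rates, and Section~\ref{sec:weak} treats the upper range. Section~\ref{sec:main} assembles the results, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:scalar} verifies a scalar inequality.

\section{Notation and communication model}\label{sec:model}
Rates are measured in nats, and $D(x\|y)$ is the binary relative entropy. For an operator $X$ on $n$ qubits, we write $\tau(X)\coloneqq2^{-n}\Tr X$ and $\|X\|_r\coloneqq\tau(|X|^r)^{1/r}$. A scalar in an operator expression stands for that multiple of the identity, and $X_+$ is the positive part of $X$. For $S\subseteq[n]$, the map $\cE_S$ replaces the qubits outside $S$ by maximally mixed ones. Equivalently, it averages $PXP$ over the Pauli strings $P$ supported outside $S$. We write $\mu_a$ for the distribution of a random subset that contains each element independently with probability $a$.

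\subsection{Codes and error exponents}
A code of rate $R>0$ consists of $M=\lceil e^{nR}\rceil$ arbitrary $n$-qubit states $\rho^1,\ldots,\rho^M$, used with equal probability. The receiver learns the set $S\sim\mu_q$ of surviving positions and obtains the marginal $\rho^m_S$. Let $\eps_S$ be the minimum average error for discriminating these marginals. It is nonincreasing in $S$, because the receiver can discard qubits. Since $q=2t/(1+t)$ and $p=(1-t)/(1+t)$, the error of the code under optimal decoding is
\begin{equation}
 \eps=\sum_S\mu_q(S)\,\eps_S=e^{-nE_0}\sum_S\mu_t(S)\,2^{|S|}\eps_S.
 \label{eq:tilt}
\end{equation}

Let $\underline E^{\nf}(R)$ and $\overline E^{\nf}(R)$ be the lower and upper limits of $-\frac1n\ln\eps$ for optimal codes. We write $E^{\nf}(R)$ when they agree, and $E^{\fb}(R)$ for the exponent with noiseless classical feedback. By~\cite[Corollary~8.6 and Proposition~8.7]{Wil26}, for $0<R\leq\Rc$,
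\begin{equation}
 E_0-R\leq\underline E^{\nf}(R)\leq\overline E^{\nf}(R)\leq E^{\fb}(R)
 =D\!\left(\tfrac R{\ln2}\middle\|q\right)
 =E_0-R+D\!\left(\tfrac R{\ln2}\middle\|t\right),
 \label{eq:known}
\end{equation}
and $E^{\nf}(R)=E^{\fb}(R)$ for $\Rc\leq R<C$. The lower bound in \eqref{eq:known} is achieved by classical codes, even under the maximum-error criterion.

\subsection{Overlaps of nearly distinguishable states}
For a tuple $\bg=(g_1,\ldots,g_M)$ of positive semidefinite operators, the \emph{Gram matrix} is the block matrix $(\sqrt{g_m}\sqrt{g_{m'}})_{m,m'}$. It has the same nonzero eigenvalues as $\sum_mg_m$. Let $O(\bg)$ be the Gram matrix with its diagonal blocks set to zero, so that
\[
 \Tr[O(\bg)^2]=\sum_{m\neq m'}\Tr[g_mg_{m'}].
\]
The next lemma shows that this sum is controlled by the decoding error, except for a contribution from the large eigenvalues of $\sum_mg_m$.

\begin{lemma}[Error and overlap]\label{lem:gram}
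Let $M$ states have minimum average discrimination error $\delta$, sum $F$, and off-diagonal Gram matrix $O$. Then:
\begin{enumerate}
\item[(a)] $O=O_1+O_2$ with $O_1,O_2$ Hermitian, $\Tr|O_1|\leq2M\delta$, and $\Tr[O_2^2]\leq4M\delta$;
\item[(b)] $\Tr[(F-2)_+]\leq2M\delta$;
\item[(c)] $\Tr[O^2]\leq32M\delta+8\Tr[(F-2)_+^2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the states $\rho_m$. By Naimark's theorem, an optimal measurement is an isometry $\iota$ followed by a projective measurement $(\Pi_m)_m$. Form the block rows $Y=(\iota\sqrt{\rho_m})_m$ and $Y_0=(\Pi_m\iota\sqrt{\rho_m})_m$, and put $\Delta=Y-Y_0$. Then $\Tr[\Delta^\dagger\Delta]=M\delta$, and $Y_0^\dagger Y_0$ is block diagonal and at most $1$. Let $O_1$ and $O_2$ be the off-diagonal parts of $\Delta^\dagger\Delta$ and $Y_0^\dagger\Delta+\Delta^\dagger Y_0$, respectively. Taking the off-diagonal part at most doubles the trace norm and does not increase the Hilbert--Schmidt norm. This proves (a).

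Part (b) follows from $\iota F\iota^\dagger=YY^\dagger\leq2+2\Delta\Delta^\dagger$.

Similarly, $\Delta\Delta^\dagger\leq2+2YY^\dagger$. The ordered eigenvalues $x_i$ of $\Delta\Delta^\dagger$ and $y_i$ of $(YY^\dagger-2)_+$ thus satisfy $x_i\leq6+2y_i$. Hence $x_i^2\leq6x_i+x_i^2/2+2y_i^2$, that is, $x_i^2\leq12x_i+4y_i^2$. Now use $\Tr[O^2]\leq2\Tr[O_2^2]+2\sum_ix_i^2$ to obtain (c).
\end{proof}

\section{A linear-programming bound on the overlaps of marginals}\label{sec:lp}
Below the critical rate, the errors of a random code typically occur when about $tn$ qubits survive. We therefore set $k=\lfloor tn\rfloor$ and study
\begin{equation}
 \Omega\coloneqq2^k\,\E_{|A|=k}\sum_{m\neq m'}\Tr[\rho_A^m\rho_A^{m'}],
 \label{eq:Omega}
\end{equation}
where $A$ is a uniformly random $k$-subset of $[n]$. For a random classical code, $\Omega$ has mean $M(M-1)$. Above the rate $\RLP$, no quantum code has an exponentially smaller value.

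\begin{proposition}[Overlaps cannot be suppressed]\label{prop:lp}
Fix $0<t\leq1/2$ and $R>\RLP(t)$. Every code of rate $R$ satisfies $\Omega\geq M^2e^{-o(n)}$, where the $o(n)$ term does not depend on the code.
\end{proposition}
\begin{proof}
\emph{Kernels.}
For Pauli strings $P,Q$, let $\chi_Q(P)$ be $1$ if they commute and $-1$ otherwise. These functions are the characters of the group of Pauli strings modulo phases. For a real function $\Phi=\sum_Q\widehat\Phi(Q)\chi_Q$ and a uniformly random string $P$, define
\begin{equation}
 \langle X,Y\rangle_\Phi\coloneqq\E_P\big[\Phi(P)\,\tau(XPYP)\big]
 =\sum_Q\widehat\Phi(Q)\,\tau(XQ)\,\tau(YQ).
 \label{eq:kernel}
\end{equation}
For $X,Y\geq0$, the first expression is nondecreasing in $\Phi$. Put $f_m=2^n\rho^m$. If $\widehat\Phi\geq0$ and $\widehat\Phi(I)=1$, the second expression, applied to $X=Y=\sum_mf_m$, gives
\begin{equation}
 M^2\leq\sum_m\langle f_m,f_m\rangle_\Phi+\sum_{m\neq m'}\langle f_m,f_{m'}\rangle_\Phi.
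 \label{eq:delsarte}
\end{equation}
Let $z$ be the number of identity factors of $P$, and let $\kappa(z)=4^k\binom zk/\binom nk$. Writing $\cE_A$ as a Pauli average shows that $\Omega=\sum_{m\neq m'}\langle f_m,f_{m'}\rangle_\kappa$. We will find $\Phi\leq e^{o(n)}\kappa$ for which the first sum in \eqref{eq:delsarte} is $o(M^2)$.

\emph{The choice of $\Phi$.}
Let $|Q|$ be the number of nonidentity factors of $Q$. The Krawtchouk polynomial $\phi_l=\sum_{|Q|=l}\chi_Q$ is a function of $z$, and $\E_P[\phi_l^2]=v_l\coloneqq3^l\binom nl$. In the orthonormal basis $\phi_l/\sqrt{v_l}$, multiplication by $z=(n+\phi_1)/4$ is tridiagonal. Its diagonal entries are $(n+2l)/4$, and the entry joining $l$ to $l+1$ is $\sqrt{3(l+1)(n-l)}/4$.

Truncate this matrix to $l\leq j\coloneqq\lfloor n\xi(k/n)\rfloor$. Let $\lambda$ be the largest eigenvalue of the truncation, and let $\psi$ be a unit eigenvector with nonnegative coefficients. Then $(z-\lambda)\psi$ is a nonnegative multiple of $\phi_{j+1}$. It follows that
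\[
 \Phi\coloneqq(z-\lambda+1)\psi^2
\]
satisfies $\widehat\Phi\geq0$ and $\widehat\Phi(I)=1$. Also $\Phi\leq(n+1)\psi^2$, and $\Phi\leq0$ when $z\leq\lambda-1$.

Put $z_0=(n+3k)/4$ and $\xi=\xi(t)$. A test vector that is constant on $j-\sqrt n\leq l\leq j$ gives
\[
 \lambda\geq\frac n4\left(\sqrt{1-\xi}+\sqrt{3\xi}\right)^2-o(n)=z_0-o(n).
\]
For the equality, write $(1+3t)/4=\sin^2\alpha$ with $\alpha$ acute, so that $\sqrt\xi=\sin(\alpha-\pi/6)$.

\emph{Comparison with $\kappa$.}
Let $r_z=\sqrt{1-k/z}=\sqrt{\kappa(z-1)/\kappa(z)}$. We claim that
\begin{equation}
 \phi_l(z-1)\geq r_z\phi_l(z)>0
 \qquad\text{for }l\leq j\text{ and integers }z_0\leq z\leq n.
 \label{eq:ratio}
\end{equation}
The function $\phi_l$ has eigenvalue $4l$ for the Laplacian of the quaternary Hamming graph:
\[
 3z\big(\phi_l(z)-\phi_l(z-1)\big)=4l\,\phi_l(z)+(n-z)\big(\phi_l(z+1)-\phi_l(z)\big).
\]
We argue by downward induction from $\phi_l(n)=v_l>0$. For $z<n$, the induction hypothesis gives $\phi_l(z+1)\leq\phi_l(z)/r_{z+1}\leq\phi_l(z)/r_z$. With $r=r_z$, it is therefore enough to check that
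\[
 4l\leq(1-r)\left(3z-\frac{n-z}r\right)=n-\frac{n-k}r+\frac{2k}{1+r}.
\]
The right side increases with $r$, because $k\leq n/2$. At $z=z_0$, it equals $\frac34(\sqrt{n+3k}-\sqrt{n-k})^2=4n\xi(k/n)$. This proves \eqref{eq:ratio}. Since $\psi$ is a nonnegative combination of the $\phi_l$, the ratio $\psi^2/\kappa$ is nonincreasing on the integers $z\geq z_0$.

Let $\beta$ be the distribution of $z$ for uniform $P$. The normalization of $\psi$ gives $\psi^2/\kappa\leq1/(\beta\kappa)$ wherever $\kappa>0$. The product $\beta\kappa$ is the distribution of $k$ plus a binomial variable with parameters $n-k$ and $1/4$, whose mean is $z_0$. Thus $\beta\kappa\geq e^{-o(n)}$ for $\min\{\lambda-1,z_0\}\leq z\leq\lceil z_0\rceil$. Combining the three ranges of $z$, we obtain $\Phi\leq e^{o(n)}\kappa$ everywhere.

\emph{The diagonal terms.}
Let $f=2^n\rho$ for a state $\rho$. For $0\leq w\leq1$,
\begin{equation}
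 \sum_Qw^{|Q|}\tau(fQ)^2=\sum_S\mu_w(S)\,2^{|S|}\Tr[\rho_S^2]\leq(1+w)^n.
 \label{eq:purity}
\end{equation}
For $1\leq l\leq j$, put $y=l/n$. The coefficient of $\chi_Q$ in $y^{2l}\phi_l^2$ is at most its coefficient in $(\sum_{Q'}y^{|Q'|}\chi_{Q'})^2$, which is $(1+3y^2)^{n-|Q|}(2y+2y^2)^{|Q|}$. By \eqref{eq:purity},
\[
 \langle f,f\rangle_{\phi_l^2}\leq y^{-2l}(1+2y+5y^2)^n\leq e^{n(2y\ln(e/y)+5y^2)}.
\]
The entropy estimate for binomial coefficients gives $v_l\geq e^{n(y\ln(3e/y)-y^2)}/(n+1)$. The function $y\ln(e/(3y))+6y^2$ increases on $[0,1/3]$, and this interval contains $j/n$. Finally, $\psi^2\leq\sum_{l\leq j}\phi_l^2/v_l$ by the Cauchy--Schwarz inequality. Hence $\langle f,f\rangle_\Phi\leq e^{n\RLP(t)+o(n)}$.

Equation~\eqref{eq:delsarte} now yields $M^2\leq Me^{n\RLP(t)+o(n)}+e^{o(n)}\Omega$, and the first term is $o(M^2)$.
\end{proof}

\section{A small error probability forces small overlaps}\label{sec:overlap}
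To turn Proposition~\ref{prop:lp} into a converse, we must control the last term of Lemma~\ref{lem:gram}(c). For a classical code, the eigenvalues of $F_A\coloneqq\sum_m\rho_A^m$ count the messages compatible with each output. A large eigenvalue builds up gradually as more qubits are erased. We will write the large part of $F_A$ as a sum of marginals of operators on larger sets, each with trace controlled by a decoding error. Hypercontractivity then limits the norm of those marginals.

\subsection{Hypercontractivity with a decreasing majorant}
We use two published inequalities. The first is qubit hypercontractivity~\cite{MO10}: for Hermitian $X$ and $0\leq\omega\leq1$,
\begin{equation}
 \sum_Q\omega^{|Q|}\tau(XQ)^2\leq\|X\|_{1+\omega}^2.
 \label{eq:MO}
\end{equation}
The second is Harris's inequality~\cite{Har60}: under a product measure on subsets, a nondecreasing function and a nonincreasing function have nonpositive covariance.

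\begin{lemma}[Nested erasure patterns]\label{lem:hyper}
Let $0<a<b<1$ and $\omega=a/b$. Draw $S\sim\mu_b$, and obtain $A\subseteq S$ by keeping each element independently with probability $\omega$. For each $S$, let $X_S$ be a Hermitian operator acting trivially outside $S$. If $\|X_S\|_{1+\omega}\leq g(S)$ for a nonincreasing function $g$, then
\begin{equation}
 \E\,\big\|\E[\cE_A(X_S)\mid A]\big\|_2^2\leq\big(\E[g(S)^{1+\omega}]\big)^{2/(1+\omega)}.
 \label{eq:hyper}
\end{equation}
\end{lemma}
\begin{proof}
Given $A$, the set $S$ contains each remaining element independently with probability $(b-a)/(1-a)$. Therefore $\bar g(A)\coloneqq\E[g(S)\mid A]$ is nonincreasing. By the triangle and Cauchy--Schwarz inequalities, the left side of \eqref{eq:hyper} is at most
\[
 \E\big[\bar g(A)\,\|\cE_A(X_S)\|_2^2/g(S)\big],
\]
where terms with $g(S)=0$ are omitted. Condition on $S$. The function $A\mapsto\|\cE_A(X_S)\|_2^2$ is nondecreasing, and its mean is at most $g(S)^2$ by \eqref{eq:MO}. Harris's inequality bounds the last display by $\E[\bar g(A)g(S)]=\E[\bar g(A)^2]$.

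It remains to bound $\E[\bar g(A)^2]$ by the right side of \eqref{eq:hyper}. For $n=1$, normalize $g(\emptyset)=1$ and $g(\{1\})=x\in[0,1]$. Put
\[
 y=\frac{1-b+(b-a)x}{1-a}\geq x,\qquad G=(1-b+bx^{1+\omega})^{1/(1+\omega)}.
\]
We need $u(x)\coloneqq ax^2+(1-a)y^2-G^2\leq0$. Wherever $u>0$, we have $y>G$, and so
\[
 u'(x)=2b\big(\omega x+(1-\omega)y-x^\omega G^{1-\omega}\big)\geq0
\]
by the arithmetic--geometric mean inequality. Since $u(1)=0$, the function $u$ is nowhere positive.

For larger $n$, let $g_0\geq g_1$ be the restrictions of $g$ to the sets omitting and containing $n$. Their $(1+\omega)$-norms satisfy $\gamma_0\geq\gamma_1$. Induction and the triangle inequality give
\[
 \E[\bar g(A)^2]\leq a\gamma_1^2+(1-a)\left(\frac{(1-b)\gamma_0+(b-a)\gamma_1}{1-a}\right)^2,
\]
and the case $n=1$ finishes the proof.
\end{proof}

\subsection{The large eigenvalues of the marginals}
We will apply Lemma~\ref{lem:hyper} to operators on sets of size about $sn$, choosing $a$ and $b$ according to $s$. With $\omega=a/b$, the resulting exponent is
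\begin{equation}
 \Gamma(s,a,b)\coloneqq D(t\|a)+2(1-t)D\!\left(\frac{s-t}{1-t}\middle\|\frac{b-a}{1-a}\right)
 +\frac{2\big(\omega s\ln2+(1-\omega)R-E_0\big)}{1+\omega}.
 \label{eq:Gamma}
\end{equation}
Appendix~\ref{app:scalar} proves the following elementary fact.

\begin{lemma}[Choice of the parameters]\label{lem:scalar}
If $0<t\leq1/19$ and $R\leq0.52\,t$, then for every $s\in[t,1]$,
\[
 \inf\{\Gamma(s,a,b):0<a<b<1,\ b\geq q\}\leq0.
\]
\end{lemma}

\begin{proposition}[From error to overlap]\label{prop:overlap}
Fix $0<t\leq1/19$, $0<R\leq0.52\,t$, and $\gamma>0$. If a sequence of codes of rate $R$, with blocklengths tending to infinity, has $\eps\leq e^{-n(E_0-R+\gamma)}$, then $\Omega\leq M^2e^{-n\gamma+o(n)}$.
\end{proposition}
\begin{proof}
Since $\mu_t(\{S:|S|=k\})=e^{-o(n)}$, equation~\eqref{eq:tilt} gives $2^k\E_{|A|=k}[\eps_A]\leq Me^{-n\gamma+o(n)}$. By Lemma~\ref{lem:gram}(c), it suffices to prove
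\begin{equation}
 2^k\,\E_{|A|=k}\Tr[(F_A-2)_+^2]\leq M^2e^{-n\gamma+o(n)}.
 \label{eq:goal}
\end{equation}

Define operators on the qubits in $S$ by downward recursion. Start from $T_{[n]}=F_{[n]}$, and set
\[
 N_S\coloneqq(T_S-2)_+,\qquad C_S\coloneqq T_S-N_S,\qquad
 T_S\coloneqq\frac1{n-|S|}\sum_{i\notin S}\Tr_i[C_{S\cup\{i\}}]\quad(S\neq[n]).
\]
By induction, $0\leq C_S\leq T_S\leq F_S$. Also $C_S\leq2$, so that $T_S\leq4$ and $N_S\leq2$ whenever $S\neq[n]$. Lemma~\ref{lem:gram}(b) gives $\Tr N_S\leq2M\eps_S$. Unrolling the recursion, we find
\[
 F_A=C_A+\sum_{j=k}^nZ_{A,j},\qquad
 Z_{A,j}\coloneqq\E_{S\supseteq A,\,|S|=j}\Tr_{S\setminus A}[N_S].
\]
Consequently, $\Tr[(F_A-2)_+^2]\leq(n+1)\sum_j\Tr[Z_{A,j}^2]$.

For $j=n$, we use $\Tr[Z_{A,n}^2]\leq(\Tr N_{[n]})^2\leq4M^2\eps^2$. This term obeys \eqref{eq:goal}, because $E_0\geq t-t^2/2$ implies $t\ln2+2R-2E_0<0$.

Among $j<n$, take the index with the largest average contribution. By compactness, it is enough to consider a subsequence along which $j/n\to s\in[t,1]$. Fix $0<a<b<1$ with $b\geq q$. Let $X_S=N_S\otimes I$ if $|S|=j$, and let $X_S=0$ otherwise. The bounds on $N_S$ show that Lemma~\ref{lem:hyper} applies with
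\[
 g(S)^{1+\omega}=4\cdot2^{-j}M\eps_S.
\]
This function is nonincreasing, and its mean under $\mu_b$ is at most $4\cdot2^{-j}M\eps$ because $b\geq q$.

Let $\pi_1=\Pr(|A|=k)$ and $\pi_2=\Pr(|S|=j\mid|A|=k)$ in the notation of that lemma. For $|A|=k$,
\[
 \E[\cE_A(X_S)\mid A]=\pi_2\,2^{k-j}Z_{A,j}\otimes I.
\]
Keeping only these sets $A$ in \eqref{eq:hyper} yields
\[
 2^k\,\E_{|A|=k}\Tr[Z_{A,j}^2]
 \leq\frac{4^j\,(4\cdot2^{-j}M\eps)^{2/(1+\omega)}}{\pi_1\pi_2^2}
 \leq M^2e^{n(\Gamma(s,a,b)-\gamma)+o(n)}.
\]
In the last step, the binomial probabilities $\pi_1$ and $\pi_2$ produce the two relative entropies in \eqref{eq:Gamma}, and we used $2/(1+\omega)\geq1$. Lemma~\ref{lem:scalar} now gives \eqref{eq:goal}.
\end{proof}

\section{Replacing erasures by weak measurements}\label{sec:weak}
We next treat the rates above $0.52\,t$, which Proposition~\ref{prop:overlap} does not reach. The argument works for every erasure probability. Throughout this section, we fix
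\begin{equation}
 \theta=\tfrac1{10},\qquad\eta=\sqrt{3\theta},\qquad c=0.52\,\theta.
 \label{eq:constants}
\end{equation}
We compare two operations on a qubit. The first keeps it with probability $\theta$ and can convey $\theta\ln2$ nats. The second measures it with the POVM $(I+\eta\,y\cdot\sigma)\,dy$, where $dy$ is the uniform distribution on the unit sphere and $\sigma$ is the vector of Pauli matrices. The measurement produces the same pairwise overlaps, but it conveys less than $c$ nats.

\subsection{A comparison on one qubit}
Single out one qubit, and write an $n$-qubit operator as $X=X_0+\sum_{i=1}^3X_i\sigma_i$, where the $X_i$ act trivially on that qubit. The measurement outcome $y$ is described by the positive map
\[
 \cW_y(X)\coloneqq X_0+\eta\sum_{i=1}^3y_iX_i.
\]
Since $\E[y_iy_j]=\delta_{ij}/3$, we have
\begin{equation}
 \E_y\,\tau\big(\cW_y(X)\cW_y(X')\big)=(1-\theta)\,\tau(X_0X_0')+\theta\,\tau(XX').
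 \label{eq:same-kernel}
\end{equation}

We need a corresponding inequality for powers between one and two. Hein\"avaara's theorem on tracial joint spectral measures~\cite{Hei25}, applied to $x\mapsto x_+^r$, states the following. For Hermitian matrices $Y,Z$, there is a positive measure $\mu$ on $\mathbb R^2$ such that
\[
 \Tr[(xY+x'Z)_+^r]=r(r+1)\int(xu+x'u')_+^r\,d\mu(u,u')
 \qquad(x,x'\in\mathbb R,\ r>0).
\]
Suppose $Y>0$ and $-Y\leq Z\leq z_1Y$. Applying the identity to $-Y-Z$ and $Z-z_1Y$ shows that $\mu$ is carried by the cone $-u\leq u'\leq z_1u$. Substituting $z=u'/u$, we obtain a finite positive measure $\nu$ on $[-1,z_1]$ such that
\begin{equation}
 \tau\big((Y+xZ)^r\big)=\int(1+xz)^r\,d\nu(z)
 \quad\text{whenever }1+xz\geq0\text{ on }[-1,z_1].
 \label{eq:scalar-rep}
\end{equation}

\begin{lemma}[Comparison of powers]\label{lem:power}
For $X\geq0$, $\beta\in[0,1]$, and $r=2-\beta$,
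\begin{equation}
 e^{\beta c}\,\E_y\,\tau\big(\cW_y(X)^r\big)\leq(1-\theta)\,\tau(X_0^r)+\theta\,2^\beta\tau(X^r).
 \label{eq:power}
\end{equation}
\end{lemma}
\begin{proof}
By continuity, assume $X>0$ and $\beta<1$. Put $a=\tau(X_0^r)$, and let $H(Z)$ be the coefficient of $x^2$ in the expansion of $\tau((X_0+xZ)^r)$. This quadratic form is a linear combination of terms $\tau(PZP'Z)$, where $P,P'$ are spectral projections of $X_0$. These projections act trivially on the chosen qubit. Hence, with $Z_y=\sum_iy_iX_i$,
\[
 h\coloneqq H(X-X_0)=\sum_{i=1}^3H(X_i)=3\,\E_yH(Z_y).
\]
Let $U$ have density $2(1-u)$ on $[0,1]$. Taking $Y=X_0$ in \eqref{eq:scalar-rep}, we get $H(Z)=\binom r2\int z^2d\nu$, and Taylor's formula reads
\begin{equation}
 (1+xz)^r=1+rxz+\tbinom r2x^2z^2\,\E[(1+xzU)^{-\beta}].
 \label{eq:taylor}
\end{equation}

First take $Z=X-X_0$. Since $X_0$ is the average of four Pauli conjugates of $X$, we have $X\leq4X_0$ and may take $z_1=3$. Also $\int z\,d\nu=\tau(X_0^{r-1}Z)=0$. Jensen's inequality and $\E\ln(1+3U)=\frac{16}9\ln4-\frac{11}6<0.632$ give
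\begin{equation}
 \tau(X^r)\geq a+e^{-0.632\beta}h.
 \label{eq:power-lower}
\end{equation}
Moreover, $z^2\leq2z+3$ on $[-1,3]$, so that $h\leq3\binom r2a\leq3(1-\beta)a$.

Next take $Z=Z_y$. Positivity of $X$ gives $-X_0\leq Z_y\leq X_0$, so we may take $z_1=1$. Average \eqref{eq:taylor} over $x=\pm\eta$. By concavity of the $\beta$th power, the averaged last factor is at most $(\E[(1-\eta^2U^2)^{-1}])^\beta$. Here
\[
 \E[(1-\eta^2U^2)^{-1}]\leq1+\frac{\eta^2}6+\frac{\eta^4}{15(1-\eta^2)}<e^{0.06}.
\]
Writing $h'=e^{0.06\beta}h\leq3a$, we conclude that $\E_y\tau(\cW_y(X)^r)\leq a+\theta h'$.

Because $\ln2-0.632>0.06$, equation~\eqref{eq:power-lower} shows that the right side of \eqref{eq:power} is at least
\[
 a+\theta h'+\theta(2^\beta-1)a\geq(a+\theta h')\,\frac{12+2^\beta}{13}\geq(a+\theta h')\,2^{\beta/13}.
\]
The lemma follows from $(\ln2)/13>0.052=c$.
\end{proof}

\subsection{A capped overlap}
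We now define a quantity that equals the total overlap when all eigenvalues are small, but charges large eigenvalues only linearly. The transition is made slowly, so that the charge is close to a single power law at each scale.

Fix an integer block size $\ell\geq1$, and put $d=2^\ell$ and $T=9(\ln d)^2$. Define
\[
 \varphi_*(x)\coloneqq\min_{0\leq\beta\leq1}e^{T\beta^2/2}x^{2-\beta},\qquad
 \varphi(x)\coloneqq2\int_0^x\frac{\varphi_*(u)}u\,du,\qquad
 \varphi_K(x)\coloneqq K^2\varphi(x/K).
\]
The ratio $\varphi_*(x)/x$ is nondecreasing, and $\varphi_*(x)/x^2$ is nonincreasing. It follows that $\varphi$ is increasing and convex, that $\varphi_*\leq\varphi\leq2\varphi_*$, and that $\varphi(\lambda x)\leq\lambda^2\varphi(x)$ for $\lambda\geq1$. In addition,
\begin{equation}
 \varphi_K(x)\leq\min\{x^2,2e^{T/2}Kx\},\qquad
 \varphi_K(x)=x^2\ \ (x\leq K),\qquad
 \varphi_K(x)\geq Kx\ \ (x\geq K).
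 \label{eq:phi-bounds}
\end{equation}
For Hermitian $Y_1,\ldots,Y_N$, convexity and the scaling bound give
\begin{equation}
 \Tr\varphi_K\Big(\Big|\sum_iY_i\Big|\Big)\leq N\sum_i\Tr\varphi_K(|Y_i|).
 \label{eq:triangle}
\end{equation}
Finally, let $\beta$ attain the minimum defining $\varphi_*(x_0)$, and put $w=e^{T\beta^2/2}$. Strong convexity of $T\beta^2/2$ implies $\varphi_*(x)\geq wx^{2-\beta}\exp(-\ln^2(x/x_0)/(2T))$. Therefore
\begin{equation}
 \varphi(x)\leq2wx^{2-\beta}\ \text{ for all }x\geq0,\qquad
 \varphi(x)\geq\tfrac12wx^{2-\beta}\ \text{ for }d^{-3}\leq x/x_0\leq d^3.
 \label{eq:tangent}
\end{equation}

For a tuple $\bg$ of positive semidefinite $n$-qubit operators, its \emph{capped overlap} is
\[
 J_K(\bg)\coloneqq2^{-n}\Tr\varphi_K(|O(\bg)|).
\]
Maps and compressions act on tuples entry by entry.

\begin{lemma}[Properties of the capped overlap]\label{lem:J}
Let $G=\sum_mg_m$.
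\begin{enumerate}
\item[(a)] Replacing some of the $g_m$ by zero does not increase $J_K(\bg)$.
\item[(b)] $J_K(\bg)\leq\sum_{m\neq m'}\tau(g_mg_{m'})$, with equality if $G\leq K$.
\item[(c)] $J_K(\bg)\leq4\tau(\varphi_K(G))$.
\item[(d)] If $g_m\leq h$ for all $m$ and $P$ is a projection, then $\tau(\varphi_K((PGP-h)_+))\leq J_K(\bg)$.
\item[(e)] If $P_0,\ldots,P_N$ are projections summing to $I$, then each of the numbers $J_K(\bg)$, $J_K(P_0\bg P_0)$, \dots, $J_K(P_N\bg P_N)$ is at most $N+1$ times the sum of the others.
\end{enumerate}
\end{lemma}
\begin{proof}
The operation in (a) compresses $O(\bg)$, which cannot increase its singular values. For (b)--(d), write $O(\bg)$ as the Gram matrix minus its block-diagonal part. If $G\leq K$, both lie between $0$ and $K$, so (b) follows from \eqref{eq:phi-bounds}. Part (c) follows from \eqref{eq:triangle}, because pinching does not increase a convex trace function. In (d), the Gram matrix is at most $O(\bg)+h$, and the ordered eigenvalues of $PGP$ are at most those of $G$.

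For (e), write $O(\bg)=\sum_jO_j$, where $O_j$ has off-diagonal blocks $\sqrt{g_m}P_j\sqrt{g_{m'}}$. The polar decompositions of the operators $P_j\sqrt{g_m}$ show that $O_j$ is unitarily equivalent to $O(P_j\bg P_j)$. Now apply \eqref{eq:triangle}.
\end{proof}

\subsection{Replacing one block}
Let $V$ be a set of $\ell$ qubits. In this subsection, $y$ denotes $\ell$ independent points of the sphere, and $\cW_y$ is the product of the corresponding maps on $V$. For $S\subseteq V$, we write $X_S=\cE_{S\cup V^c}(X)$.

\begin{lemma}[Block replacement]\label{lem:block}
If $M\geq2$ and $0\leq g_m\leq K/(2d^2)$ for all $m$, then
\begin{equation}
 \E_yJ_{Ke^{c\ell}}(\cW_y\bg)\leq\Theta\sum_{S\subseteq V}\mu_\theta(S)\,J_{K2^{|S|}}(\bg_S),
 \qquad\Theta\coloneqq50(2+\log_2M)^3.
 \label{eq:block}
\end{equation}
\end{lemma}
\begin{proof}
Write $K'=Ke^{c\ell}$, $K_S=K2^{|S|}$, and $\bar J$ for the sum in \eqref{eq:block}. Let $G=\sum_mg_m$. The operator $G_\emptyset$ is the average of $d^2$ Pauli conjugates of $G$, so $G\leq d^2G_\emptyset$.

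Put $a_j=2^jK/d^2$ and $N=\lceil\log_2M\rceil$. Let $P_0$ be the spectral projection of $G_\emptyset$ for $[0,a_0]$, and let $P_j$ be the one for $(a_j/2,a_j]$, where $1\leq j\leq N$. These projections sum to $I$ and act trivially on $V$. Compression by them therefore commutes with erasing and measuring qubits of $V$. Set $\bg^j=P_j\bg P_j$ and $G^j=P_jGP_j$.

\emph{The pieces with $j\geq1$.}
On the range of $P_j$, the eigenvalues of $G_S^j$ are at most $d^2a_j$ and have mean at least $a_j/2$. With $h=a_0/2$, this mean is at least $2h$. Jensen's inequality gives $\tau(P_j)\varphi_{K_S}(h)\leq\tau(\varphi_{K_S}((G_S^j-h)_+))$. Since $\varphi_{K_S}(x)\leq2\varphi_{K_S}((x-h)_+)+2\varphi_{K_S}(h)$, Lemma~\ref{lem:J}(d) yields
\begin{equation}
 \tau\big(\varphi_{K_S}(G_S^j)\big)\leq4J_{K_S}(\bg_S).
 \label{eq:high}
\end{equation}

Choose $\beta$ and $w$ as in \eqref{eq:tangent} for $x_0=a_j/K$, and let $r=2-\beta$. By the bound on the mean, the eigenvalues of $G_S^j$ below $a_j/4$ contribute at most half of $\tau((G_S^j)^r)$. Every other eigenvalue $x$ satisfies $d^{-3}\leq x/(K_Sx_0)\leq d^3$. Thus \eqref{eq:tangent} and \eqref{eq:high} give
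\[
 wK_S^\beta\,\tau\big((G_S^j)^r\big)\leq4\tau\big(\varphi_{K_S}(G_S^j)\big)\leq16J_{K_S}(\bg_S).
\]
Now apply Lemma~\ref{lem:J}(c), the upper bound in \eqref{eq:tangent}, and Lemma~\ref{lem:power} at each qubit of $V$ in turn:
\[
 \E_yJ_{K'}(\cW_y\bg^j)
 \leq8w(K')^\beta\,\E_y\tau\big(\cW_y(G^j)^r\big)
 \leq8\sum_S\mu_\theta(S)\,wK_S^\beta\,\tau\big((G_S^j)^r\big)
 \leq128\bar J.
\]

\emph{The piece with $j=0$.}
Here $G_S^0\leq d^2a_0=K$. Lemma~\ref{lem:J}(b) and the identity \eqref{eq:same-kernel}, applied at each qubit, give
\[
 \E_yJ_{K'}(\cW_y\bg^0)\leq\sum_S\mu_\theta(S)J_{K_S}(\bg_S^0)\leq(N+1)(1+16N)\bar J.
\]
The second inequality uses parts (e) and (c) of Lemma~\ref{lem:J}, together with \eqref{eq:high}.

By Lemma~\ref{lem:J}(e) once more, the left side of \eqref{eq:block} is at most
\[
 (N+1)\big[(N+1)(1+16N)+128N\big]\bar J\leq50(N+1)^3\bar J.\qedhere
\]
\end{proof}

\subsection{Replacing all blocks}
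Each replacement costs a polynomial factor, so we can afford $n^{2/3}$ of them. After each one, we discard the outcomes that are unusually likely for a given message. This keeps the hypothesis of Lemma~\ref{lem:block} valid.

\begin{proposition}[The upper range of rates]\label{prop:upper}
Fix $t\in(0,1)$ and $R_1(t)<R\leq t\ln2$. Uniformly over codes of rate $R$,
\begin{equation}
 \sum_S\mu_t(S)\,2^{|S|}\eps_S\geq e^{nR-o(n)}.
 \label{eq:upper}
\end{equation}
\end{proposition}
\begin{proof}
Take $\ell=\lfloor n^{1/3}\rfloor$. Fix disjoint sets $B,V\subseteq[n]$, with $V$ partitioned into blocks $V_1,\ldots,V_L$ of size $\ell$. We keep the qubits in $B$, measure those in $V$ in order, and erase the rest. Let $\cW^{(j)}$ be the product of the maps $\cW_y$ on the first $j$ blocks, and put $f_m=2^n\rho^m$. Then $\lambda_m^{(j)}=\tau(\cW^{(j)}f_m)$ is the density of the outcomes on those blocks when message $m$ is sent.

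\emph{Discarding outcomes.}
Given the message and the earlier outcomes, the next outcome has density $1+\eta\,y\cdot x$ for some vector with $|x|\leq1$. Let $\zeta$ be uniform on $[-1,1]$. Then
\[
 \E[(1+\eta\zeta)\ln(1+\eta\zeta)]
 =\sum_{i\geq1}\frac{\eta^{2i}}{(2i-1)\,2i\,(2i+1)}
 \leq\frac{\eta^2}6+\frac{\eta^4}{60}+\frac{\eta^6}{210(1-\eta^2)}<c.
\]
Hence there is an absolute constant $\alpha>0$ with $\E[(1+\eta\zeta)^{1+\alpha}]\leq e^{\alpha c}$. By convexity, the same bound holds for $\E_y[(1+\eta\,y\cdot x)^{1+\alpha}]$. Under message $m$, the sequence $(\lambda_m^{(j)}e^{-cj\ell})^\alpha$ is therefore a nonnegative supermartingale starting at one.

Put $\Lambda=2^{1/\alpha}$. Define $g_m^{(j)}=\cW^{(j)}f_m$ if $\lambda_m^{(i)}\leq\Lambda e^{ci\ell}$ for all $i\leq j$, and $g_m^{(j)}=0$ otherwise. The maximal inequality for supermartingales gives
\begin{equation}
 \E_y\,\tau(g_m^{(L)})\geq\tfrac12.
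 \label{eq:mass}
\end{equation}

\emph{Iteration.}
Set $K_j=2d^3\Lambda\,2^{|B|}e^{cj\ell}$ and
\[
 \cJ_j\coloneqq\E_y\sum_{S\subseteq V_{j+1}\cup\dots\cup V_L}\mu_\theta(S)\,
 J_{K_j2^{|S|}}\big(\cE_{B\cup S}\,\bg^{(j)}\big).
\]
Fix the outcomes on the first $j$ blocks and a set $S\subseteq V_{j+2}\cup\dots\cup V_L$. The positive operator $\cE_{B\cup V_{j+1}\cup S}(g_m^{(j)})$ acts on $|B|+\ell+|S|$ qubits and has normalized trace at most $\Lambda e^{cj\ell}$. It is thus bounded by $K_j2^{|S|}/(2d^2)$. Lemmas~\ref{lem:block} and~\ref{lem:J}(a) give $\cJ_{j+1}\leq\Theta\cJ_j$.

\emph{The two ends.}
For $A\subseteq[n]$, we have $\cE_A(f_m)=2^{|A|}\rho_A^m\otimes I$. If $K\geq2^{|A|}$, then Lemma~\ref{lem:gram}(a), \eqref{eq:triangle}, and \eqref{eq:phi-bounds} imply
\[
 J_K\big(\cE_A\,\bg^{(0)}\big)\leq2\big(2e^{T/2}K\cdot2M\eps_A+2^{|A|}\cdot4M\eps_A\big)\leq16e^{T/2}KM\eps_A.
\]
This bounds $\cJ_0$. At the other end, each $\cE_B(g_m^{(L)})$ is at most $K_L$. If $M\geq4K_L$, then Lemma~\ref{lem:J}(d), Jensen's inequality, and \eqref{eq:mass} give
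\[
 \cJ_L\geq\varphi_{K_L}(M/2-K_L)\geq K_LM/4.
\]
Combining these estimates with $\cJ_L\leq\Theta^L\cJ_0$, we obtain
\begin{equation}
 \sum_{S\subseteq V}\mu_\theta(S)\,2^{|B\cup S|}\eps_{B\cup S}
 \geq\frac{2^{|B|}e^{c|V|}}{64e^{T/2}\Theta^L}
 \qquad\text{if }M\geq4K_L.
 \label{eq:BV}
\end{equation}
The denominator is $\exp(O(n^{2/3}\ln n))$.

\emph{Averaging over $B$ and $V$.}
Fix $R'\in(R_1(t),R)$, and define $v$ by $R'=(t-v\theta)\ln2+cv$. By \eqref{eq:R1}, we have $0<v\theta<\min\{t,(1-t)/9\}$. Assign each qubit independently to $B$, to $V$, or to neither, with the positive probabilities $t-v\theta$, $v$, and $1-t-9v\theta$. If $S\subseteq V$ is then drawn from $\mu_\theta$, the set $B\cup S$ has distribution $\mu_t$.

With probability $e^{-o(n)}$, the sizes are exactly $|B|=\lfloor(t-v\theta)n\rfloor$ and $|V|=\ell\lfloor vn/\ell\rfloor$. On that event, both $2^{|B|}e^{c|V|}$ and $K_L$ equal $e^{nR'+o(n)}$, so \eqref{eq:BV} applies for large $n$. The left side of \eqref{eq:upper} is therefore at least $e^{nR'-o(n)}$. Let $R'$ increase to $R$.
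\end{proof}

\section{The reliability function and the advantage of feedback}\label{sec:main}
When $t\leq1/19$, we have $R_1(t)=0.52\,t$, so the two ranges of rates meet. This gives the main theorem.

\begin{theorem}[Exact error exponent below the critical rate]\label{thm:main}
Consider the qubit erasure channel without feedback or shared entanglement, with arbitrary entangled codewords and collective decoding. Suppose that either
\begin{enumerate}
\item[(a)] $9/10\leq p<1$ and $\RLP(t)<R\leq\Rc$, or
\item[(b)] $0<p<1$ and $R_1(t)<R\leq\Rc$.
\end{enumerate}
Then $E^{\nf}(R)$ exists and equals $E_0-R$. The same value is optimal under the maximum-error criterion, and classical codes attain it.
\end{theorem}
\begin{proof}
By \eqref{eq:known} and the statement following it, we only need $\overline E^{\nf}(R)\leq E_0-R$. In case (b), this follows from Proposition~\ref{prop:upper} and \eqref{eq:tilt}.

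In case (a), we have $t\leq1/19$, and the rates above $0.52\,t$ are covered by (b). Suppose that $\RLP(t)<R\leq0.52\,t$ and $\overline E^{\nf}(R)>E_0-R$. For some $\gamma>0$ and infinitely many $n$, there is then a code with $\eps\leq e^{-n(E_0-R+\gamma)}$. Proposition~\ref{prop:overlap} gives $\Omega\leq M^2e^{-n\gamma+o(n)}$, which contradicts Proposition~\ref{prop:lp}.
\end{proof}

Wherever the theorem applies, \eqref{eq:known} shows that feedback increases the exponent by exactly $D(R/\ln2\,\|\,t)$. Proposition~\ref{prop:upper} also gives a strict advantage at all remaining rates below $\Rc$.

\begin{corollary}[When feedback helps]\label{cor:feedback}
For the qubit erasure channel with $0<p<1$ and $0<R<C$, we have $\overline E^{\nf}(R)<E^{\fb}(R)$ if and only if $R<\Rc$.
\end{corollary}
\begin{proof}
Equality for $R\geq\Rc$ is proved in~\cite{Wil26}. Suppose that $r\coloneqq R/\ln2<t$. The function $R_1$ is continuous and $R_1(r)<R$, so we can choose $t'\in(r,t]$ with $R_1(t')<R$. Apply Proposition~\ref{prop:upper} with $t'$ in place of $t$; the numbers $\eps_S$ do not depend on the erasure probability.

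By the Chernoff bound, the sets with $|S|<rn$ contribute at most $e^{n(R-D(r\|t'))}$ to \eqref{eq:upper}, which is negligible. Every other set satisfies
\[
 \mu_t(S)\geq e^{n(D(r\|t')-D(r\|t))}\mu_{t'}(S).
\]
Equations~\eqref{eq:tilt} and~\eqref{eq:known} now give $\overline E^{\nf}(R)\leq E^{\fb}(R)-D(r\|t')$.
\end{proof}

\begin{remark}[How far the threshold could be lowered]\label{rem:sharp}
For every $s\geq1$, expurgated classical codes achieve the exponent $-s\ln((1+p^{1/s})/2)-sR$~\cite{Gal65,Wil26}. At $s=1$, this expression equals $E_0-R$ and has derivative $\Rex-R$, where
\[
 \Rex\coloneqq D\!\left(\tfrac{1-t}2\middle\|\tfrac12\right)\sim\frac{q^2}8\qquad(q\to0).
\]
The formula of Theorem~\ref{thm:main} therefore fails for $R<\Rex$, while $\RLP/\Rex\sim3\ln(1/q)$.

The remaining logarithm reflects a classical problem. A binary code of rate $R$ and relative distance $\delta$ has error at most $Mp^{\delta n}$. It beats the exponent $E_0-R$ as soon as $\delta>E_0/\ln(1/p)=\frac12-\frac q8+O(q^2)$. A threshold $o(q^2\ln(1/q))$ in Theorem~\ref{thm:main}(a) would thus force binary codes of relative distance $\frac12-x$ to have rate $o(x^2\ln(1/x))$. That would improve the order of the bound in~\cite{MRRW77}.
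\end{remark}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of results}
For the qubit erasure channel with $p\geq9/10$, random classical codes have the optimal no-feedback error exponent at every subcapacity rate above $\RLP$, even in competition with entangled codewords. The undetermined rates form a fraction $O(q\ln(1/q))$ of the interval $(0,C)$, and the formula does fail on a fraction of order at least $q$. For every erasure probability in $(0,1)$, the critical rate is exactly the point below which classical feedback improves the exponent.

\subsection{Directions for future research}
We have not determined the reliability function for $R\leq\RLP$. For $p<9/10$, we determine it below the critical rate only on the shorter interval of Theorem~\ref{thm:main}(b). The constants $9/10$ and $0.52$ were chosen to keep the scalar estimates elementary, and they are not optimized.

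All our results concern qubits. In higher dimensions, both the hypercontractive inequality and the comparison measurement would have to be changed. It would also be useful to know whether a general straight-line bound holds for entangled codewords, since it would extend an exact result at one low rate to all higher rates below the critical rate.

\appendix
\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
The function $\Gamma$ is nondecreasing in $R$, so take $R=0.52\,t$. We use $t-t^2/2\leq E_0\leq t$ throughout. We give explicit parameters for small and large $s$, and cover the values between them by convexity.

\paragraph{Small $s$.}
For $(1+t)/4\leq\omega<1$, put $v=1-\omega$ and choose
\[
 b=q,\qquad a=\omega q,\qquad s=t+\tfrac32tv.
\]
Let $y=2tv/(1-t)$, so that $y\leq1/12$. Substituting $q=2t/(1+t)$ shows that the two relative-entropy terms in \eqref{eq:Gamma} sum to
\[
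 E_0-t\ln(2\omega)-3tv\ln\tfrac43+(1-t)u(y),
 \qquad u(y)\coloneqq2(1-\tfrac34y)\ln(1-\tfrac34y)+\ln(1+y).
\]
We have $u(0)=0$ and $u'(0)=-1/2$. On $[0,1/12]$,
\[
 u''(y)=\frac{9/8}{1-3y/4}-\frac1{(1+y)^2}<0.36.
\]
Hence $(1-t)u(y)\leq-tv+0.36\,tvy\leq-0.97\,tv$. Since $0.97+3\ln\frac43>1.83$, collecting terms gives
\[
 \frac{1+\omega}{tv}\,\Gamma\leq G(\omega)+\frac{2R-E_0}t,
 \qquad
 G(\omega)\coloneqq\frac{1+\omega}{1-\omega}\ln\frac1\omega+(3\omega-1)\ln2-1.83(1+\omega).
\]
The first term of $G$ equals $2\sum_{i\geq0}x^{2i}/(2i+1)$, where $x=(1-\omega)/(1+\omega)$ is nonnegative and convex in $\omega$. Thus $G$ is convex. Moreover, $G(1/4)<-0.15$ and $G(1^-)<-0.27$, while $(2R-E_0)/t\leq0.04+t/2<0.07$. Therefore $\Gamma<0$.

This covers an interval $(t,s_1]$, and the parameters at $s_1$ are $(a,b)=(t/2,q)$. For $s=t$, take $b=q$ and let $a$ increase to $q$. Then $\Gamma$ tends to $D(t\|q)+t\ln2-E_0=0$.

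\paragraph{Large $s$.}
For $q\leq b<1$, choose
\[
 a=t/2,\qquad s=t+(1-t)\frac{b-a}{1-a}.
\]
The second relative entropy in \eqref{eq:Gamma} vanishes. Since $s\leq a+b$, we have $2\omega s/(1+\omega)=2as/(a+b)\leq t$. Since $2R\geq E_0$,
\[
 \frac{2((1-\omega)R-E_0)}{1+\omega}=\frac{2(2R-E_0)}{1+\omega}-2R\leq2R-2E_0\leq-0.96\,t+t^2.
\]
The inequality $\ln x\leq x-1$ gives
\[
 D(t\|t/2)\leq t\ln2-\frac{t(1-t)}{2-t}\leq t\left(\ln2-\tfrac12\right)+0.3\,t^2.
\]
Adding the three estimates, we obtain
\[
 \Gamma\leq t\,(2\ln2-1.46+1.3\,t)<0\qquad\text{for }t\leq1/19.
\]
This covers an interval $[s_2,1)$, and the parameters at $s_2$ are again $(t/2,q)$. For $s=1$, take $a=t/2$ and let $b$ increase to one; the same bound holds in the limit.

\paragraph{Intermediate $s$.}
The function $s\mapsto\Gamma(s,t/2,q)$ is convex and is negative at $s_1$ and $s_2$. It is therefore negative between them. This covers all of $[t,1]$ and proves the lemma.\qed

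\end{document}
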